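Claude

*Autonomous unpublished manuscript*

UDC 519.85+510.5

MATHEMATICS

# NONCOMPUTABLE LIMITS OF THE RELAXATION METHOD FOR MATRIX ENTROPY AND AN APPLICATION TO QUANTUM MARGINAL PROBLEMS

**Abstract.** We study Bregman's relaxation method for the von Neumann relative entropy when the linear constraints have no positive definite solution. There is a fixed consistent system with integer coefficients for which it is undecidable, given the integer matrix $\ln x_0$, whether the method solves the minimization problem, and for which the limit can be noncomputable. The system may consist of two subspaces, or of hyperplanes taken in cyclic order. The limiting errors that occur for rational data are exactly the nonnegative upper semicomputable numbers. Undecidability and noncomputable limits also occur for quantum Sinkhorn scaling with a singular reference state. On the other hand, we prove convergence to the optimum when the prescribed marginals and the initial state are positive definite and the solutions together span the ground space of a local Hamiltonian.

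Let $X$ be the space of real symmetric, or of complex Hermitian, $d\times d$ matrices with the Frobenius norm, and let $S$ be the cone of positive semidefinite matrices. Let subspaces $V_1,\dots,V_m$ of $X$ be given. Put
$$A_i=\{x\mid \operatorname{tr}ux=0\ \text{ for all } u\in V_i\},\qquad R=S\cap\bigcap_i A_i .$$
For $x\in S$ and positive definite $y$ let
$$D(x,y)=\operatorname{tr}\,(x\ln x-x\ln y-x+y).$$
We assume throughout:

(I). No $V_i$ contains a nonzero semidefinite matrix; that is, each $A_i$ contains a positive definite matrix.

Homogeneous equations suffice for problems on density matrices. There the constraint $\operatorname{tr}Bx=b$ reads $\operatorname{tr}(B-bI)x=0$, and all points constructed below need only be divided by their traces.

Expanding in the eigenbases of $x$ and $y$ and using $s\ln(s/t)-s+t\ge (s-t)^2/(2\max(s,t))$, we get
$$\|x-y\|^2\le 2\max(\operatorname{tr}x,\operatorname{tr}y)\,D(x,y).\tag{1}$$

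**Lemma 1.** *For positive definite $y$ the function $u\mapsto\operatorname{tr}\exp(\ln y+u)$ has a unique minimum point $u$ on $V_i$. The matrix $P_iy=\exp(\ln y+u)$ lies in $A_i$, and*
$$D(z,y)=D(z,P_iy)+D(P_iy,y)\qquad(z\in A_i\cap S).\tag{2}$$

**Proof.** The function is strictly convex, and by (I) it tends to infinity with $\|u\|$. Its stationarity condition is $P_iy\in A_i$. The two sides of (2) differ by $\operatorname{tr}(z-P_iy)u=0$. ∎

Thus $P_iy$ is the $D$-projection of $y$ onto $A_i$. Following Bregman $^{(1)}$, take $x_0=e^H$ and form the **relaxation sequence** $x_{n+1}=P_{i_n}x_n$. The rule for choosing $i_n$ is the **control**. The two controls of $^{(1)}$ are the cyclic one and the **remotest-set** one, which maximizes $D(P_ix_n,x_n)$. The method is meant to find the point $z^*$ at which $D(z,x_0)$ is least on $R$. Put $\delta_n=D(x_{n+1},x_n)$, and let $r_n$ be the norm of the orthogonal projection of $x_n$ onto $V=\sum V_i$.

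**Lemma 2.** *For either of these controls:*

1. *$\delta_n=\operatorname{tr}x_n-\operatorname{tr}x_{n+1}$, and the series $\sum\delta_n$, $\sum\|x_{n+1}-x_n\|^2$, $\sum r_n^2$ converge. In particular, all limit points lie in $R$.*
2. *$D(z^*,x_n)=\operatorname{tr}x_n-\operatorname{tr}z^*$. The limit $\sigma$ of this quantity is zero if and only if $x_n\to z^*$.*

**Proof.** The formula for $\delta_n$ is (2) with $z=0$. It gives the first series, and (1) gives the second. The number $r_n$ is at most a constant times $\sum_i\operatorname{dist}(x_n,A_i)$. Under cyclic control each $A_i$ contains one of $x_{n+1},\dots,x_{n+m}$. Under remotest-set control $\|P_ix_n-x_n\|^2\le2\delta_n\operatorname{tr}x_0$. In both cases the third series converges.

Since $\ln x_n-H\in V$, we have $D(z^*,x_n)-D(z^*,x_0)=\operatorname{tr}x_n-\operatorname{tr}x_0$. Optimality of $z^*$ on its own ray gives $D(z^*,x_0)=\operatorname{tr}x_0-\operatorname{tr}z^*$. Together with (1), this proves assertion 2. ∎

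We call $\sigma$ the **limiting error**. For diagonal matrices it is always zero $^{(1,2)}$, and the corresponding result holds for other distances on polyhedral domains $^{(3)}$. It is also zero when $R$ contains a positive definite matrix (see $^{(4)}$, and $^{(5,6)}$ for the use of the matrix method).

The classical proof needs $D(z,x)\to0$ as $x\to z$. This fails for matrices $^{(4)}$, and on a compact domain it forces the domain to be a polytope $^{(7)}$. Matrix projection methods without an interior solution are studied in $^{(8)}$ through the closure of the exponential family. A feasible point of the norm closure, however, need not maximize the entropy $^{(9)}$. Other failures of coordinate minimization are given in $^{(10,11)}$. Iterations with no computable rate of convergence are known for specially constructed computable maps $^{(12)}$.

We shall show that no algorithmic criterion for $\sigma=0$ exists, even for one fixed system of integer equations (Theorems 1, 2 and the Remark), and then give a sufficient condition (Theorem 3). The plan is to make $\ln x_n$ carry out a computation on a geometrically growing scale, and to let the output determine one entry of $\lim x_n$.

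We begin with the computation. A counter machine has finitely many counters and finitely many numbered instructions: add 1, subtract 1 from a positive counter, and branch according to whether a counter is zero. Such machines compute all partial recursive functions $^{(13)}$. We allow three further instructions, *write* 0, *write* 1 and *commit*, which leave the counters unchanged.

Let $\Psi_N$ be the standard enumeration of the partial recursive functions. Fix a machine that starts at instruction 1, with $N$ in its first counter and zero in the others, and works in rounds $j=0,1,\dots$. In round $j$ it computes $\Psi_N(j)$, writes the lowest $j+5$ binary digits of this number starting from the least significant, and commits. If $\Psi_N(j)$ is undefined, the round lasts forever.

We represent the machine by a piecewise affine map, in the manner of $^{(14)}$. Its argument is $\xi=(q,u_1,\dots,u_k,v,\beta,\tau)$, where $q$ stands for the instruction number and $u_i$ for $2^{-K}$, with $K$ the content of the $i$-th counter. To instruction $q_0$ assign the box in which $|q-q_0|\le1/4$ and the other coordinates lie in $[-2,2]$. For a test of the $i$-th counter take two boxes instead, adding the condition $u_i\ge3/4$ (zero) or $u_i\le5/8$ (positive). On each box define $\Phi$ as follows:

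- $q$ becomes the number of the next instruction, and $\tau$ becomes $\tau/2$;
- adding 1 halves $u_i$, and subtracting 1 doubles it;
- writing a digit $e$ replaces $v$ by $(v+e)/2$;
- $\beta$ becomes $\max(0,\min(\beta,v))$ at a commit, and $\max(0,\beta)$ otherwise;
- the remaining coordinates are unchanged.

Consider the functions $f^+-f^-$, where $f^\pm$ are minima of finitely many affine functions with rational coefficients. This class is closed under rational linear combinations, minima and maxima. The boxes $B$ are compact and disjoint. Hence, if $\Phi^B_i$ is the formula for the $i$-th component on $B$, the function $\max_B\bigl(\Phi_i^B-\Gamma\operatorname{dist}_\infty(\cdot,B)\bigr)$ extends $\Phi_i$ for a large integer $\Gamma$. So $\Phi_i=f_i^+-f_i^-$ on the boxes. After adding one constant to all $f_i^\pm$, we have $1\le f_i^\pm\le C_0$ on the boxes and at the origin, with $C_0\ge2$. Fix an integer $\Lambda\ge\max(128,C_0)$ divisible by all denominators in the $f_i^\pm$.

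Now introduce vectors $a=(h,M,p^+,p^-)$, where $p^\pm$ have the dimension of $\xi$, and put $\xi=(p^+-p^-)/h$. For $h>0$ let
$$T(a)=\bigl(\Lambda h,\ \Lambda^2M,\ \Lambda hf^+(\xi),\ \Lambda hf^-(\xi)\bigr).$$
Each component has the form $T_j(a)=\min_\nu\ell_{j\nu}(a)$, with finitely many integer linear forms $\ell_{j\nu}$. We also write
$$b=h(\beta+\tau),\qquad\kappa=h/\sqrt M,\qquad\gamma=b/\sqrt M=\kappa(\beta+\tau).$$
Note that $b$ is an integer linear form in $a$.

The integer vector $a_0$ is defined by $h_0=4^{N+N_0}$, $M_0=h_0^2$, and $p_i^-=h_0$, $p_i^+=h_0(1+\xi_{0,i})$. Here $\xi_0$ has $q=1$, $u_1=2^{-N}$, $v=0$ and all other coordinates equal to 1. In the construction, $C$ and the constants in $O(\cdot)$ do not depend on $N$. The number $N_0\ge10$ is fixed so large that every estimate below requiring large $h$ holds for $h\ge4^{N_0}$.

A finite or infinite sequence $a_0,a_1,\dots$ will be called **admissible** if
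$$\|a_{n+1}-T(a_n)\|_\infty\le h_n^{1/4}.$$

**Lemma 3.** *For every $N$ and every admissible sequence:*

1. *$h_{n+1}\ge64h_n$, $\ 0.99\le\kappa_n\le1.01$, and $|\kappa_{n+1}-\kappa_n|\le8^{-n}$. The components of $a_n$ lie in $[0,Ch_n^2]$, those of $T(a_n)$ lie in $[\Lambda h_n,Ch_n^2]$, and those of $T(a_{n+1})-a_n$ are at least $2h_n$.*
2. *$h_n^{-1/6}\le\gamma_n\le3$ and $\gamma_{n+1}\le(1-h_n^{-1/6})\gamma_n$.*
3. *Let the sequence be infinite, and put $\eta_j=2^{-j-5}$. Suppose that $\Psi_N$ is total and that, for some $\rho\in[0,0.9]$, the numbers $\omega_j=\eta_j\Psi_N(j)$ satisfy $\rho+\eta_j\le\omega_j<1$ and $\omega_j\to\rho$. Then $\gamma_n\to\rho\lim\kappa_n$.*

**Proof.** We show by induction that $\xi_n$ lies in the box corresponding to the $n$-th step of the machine. As long as this holds, both $\|\xi_{n+1}-\Phi(\xi_n)\|_\infty$ and $|\kappa_{n+1}/\kappa_n-1|$ are $O(h_n^{-3/4})$. Also $h_{n+1}\ge64h_n$. Hence both quantities are at most
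$$\varepsilon_n=h_n^{-1/2}\le2^{-N-10}\,8^{-n}.$$
After $n$ steps a counter contains a number $K\le N+n$. The product $2^Ku_i$ therefore changes at step $n$ by at most $2^{N+n+1}\varepsilon_n\le2^{-9}4^{-n}$, and it stays in $[0.99,1.01]$. The same holds for $2^n\tau_n$ and for $\kappa_n$. Moreover $-0.01\le v_{n+1}\le1.01$ and $-\varepsilon_n\le\beta_{n+1}\le1.01$. So $\xi_{n+1}$ lies in the correct box.

The components of $p_n^\pm$ lie in $[0,2C_0h_n]$, and those of $T(a_{n+1})$ are at least $64\Lambda h_n$. Also $M_{n+1}\ge2M_n$. This proves assertion 1.

We have $\beta_{n+1}\le\beta_n+\varepsilon_{n-1}+\varepsilon_n$, with $\varepsilon_{-1}=0$. Thus $\beta_n+\tau_n$ lies in $[2^{-n-1},2.1]$ and decreases at step $n$ by at least $2^{-n-2}$. It follows that $2^{-n-2}\le\gamma_n\le3$ and $\gamma_{n+1}\le\gamma_n-2^{-n-3}$. Since $2^{-n}\ge(h_0/h_n)^{1/6}\ge24h_n^{-1/6}$, assertion 2 follows.

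Round $j$ starts no earlier than step $j$, and $\sum_{n\ge j}\varepsilon_n\le\eta_j/20$. Writing $j+5$ digits replaces $v$ by $\omega_j+\eta_jv$, up to these errors. So at the $j$-th commit
$$\omega_j-\eta_j/10\le v\le\omega_j+2\eta_j.$$
Consequently $\beta_n\ge\rho$ for all $n$, and $\beta_n\le\omega_j+3\eta_j$ after the $j$-th commit. Hence $\beta_n\to\rho$, while $\tau_n\to0$. ∎

Next we construct the matrices. Take two vectors $a,a'$ of the above kind, called the two **sides**, and a scalar $\mu$. Primes mark quantities belonging to $a'$. Put
$$Y(a,a',\mu)=\begin{pmatrix}0&b&b'\\ b&-M&\mu\\ b'&\mu&-M'\end{pmatrix},\qquad G(t)=\begin{pmatrix}0&1\\1&-t\end{pmatrix},\qquad g(t)=\operatorname{tr}e^{G(t)}.$$
Let $Z(a,a',\mu)$ be the block diagonal matrix with the following blocks: $Y$; the blocks $G(t)$, where $t$ runs over the components of $a$ and $a'$; and the $1\times1$ blocks
$$a_j-\ell_{j\nu}(a'),\qquad a_j'-\ell_{j\nu}(a).$$
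In these last expressions, as below, the subscript $j$ denotes a component. The matrix $Z$ is affine in $(a,a',\mu)$ with integer coefficients, and
$$F=\operatorname{tr}e^Z=\operatorname{tr}e^Y+\sum_j\bigl(g(a_j)+g(a_j')\bigr)+W(a,a')+W(a',a),$$
where $W(a,a')=\sum_{j,\nu}\exp(a_j-\ell_{j\nu}(a'))$. The function $F$ is symmetric in the two sides.

When $F$ is minimized over $a$, the terms $g$ push each $a_j$ upward and $W(a,a')$ stops it near $T_j(a')$. The term $\operatorname{tr}e^Y$ will turn out to be almost constant on the relevant set.

**Lemma 4.** *Let $h$ be large, and let $\varphi(t)=g(t)+\sum_\nu e^{t-t_\nu}$, where the sum has at most $C$ terms and $t_*=\min t_\nu\in[h,h^{11}]$. Then $\varphi'\le-1/(4t_*^2)$ for $t\le t_*-h^{1/8}$, and $\varphi'\ge1$ for $t\ge t_*+2$. In particular,*
$$\varphi(t)\le\min\varphi+1/(4t_*^2)\quad\text{implies}\quad|t-t_*|\le2h^{1/8}.$$

**Proof.** The function $g$ is convex, and $-g'(t)$ is the lower right entry of $e^{G(t)}$. For $t\ge0$ the larger eigenvalue $\theta$ of $G(t)$ lies in $[1/(t+1),1]$ and has eigenvector $(1,\theta)$. Hence
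$$\frac1{2(t+1)^2}\le-g'(t)\le g(0)<4.$$
For $t\le t_*-h^{1/8}$, convexity gives $\varphi'\le-1/(2(t_*+1)^2)+Ce^{-h^{1/8}}$. For $t\ge t_*+2$ we have $\varphi'\ge e^2-4$. ∎

For an admissible sequence let $c_n$ be the larger eigenvalue of $\left(\begin{smallmatrix}0&b_n\\ b_n&-M_n\end{smallmatrix}\right)$. Then
$$c_n=\gamma_n^2\,M_n/(M_n+c_n),\qquad 0<c_n\le9.$$
This $2\times2$ matrix is a principal submatrix of $Y(a,a_n,\mu)$, so
$$\operatorname{tr}e^{Y(a,a_n,\mu)}\ge e^{c_n}\quad\text{for all }a,\mu.\tag{3}$$

**Lemma 5.** *Let $a_0,\dots,a_{n+1}$ be admissible, and put $\mu^*=-b_{n+1}b_n/c_n$. Then $|\mu^*|\le M_{n+1}$ and*
$$\operatorname{tr}e^{Y(a_{n+1},a_n,\mu^*)}\le e^{c_n}+2e^{-h_n}.$$

**Proof.** Write $a=a_{n+1}$, $a'=a_n$, $c=c_n$, $h=h_n$ and $w=c/b'=b'/(M'+c)$. The vector $(1,0,w)$ is an eigenvector of $Y$ with eigenvalue $c$. On its orthogonal complement take the orthonormal basis $(0,1,0)$, $(-w,0,1)/\sqrt{1+w^2}$. In this basis $Y$ has diagonal entries $-M$ and $-(M'+c)$, and off-diagonal entry $\mu^*\sqrt{1+w^2}$. The square of the latter is
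$$b^2(M'+2c)/c=\theta^2M(M'+c),\qquad\theta=(\gamma/\gamma')\sqrt{1+2c/M'}.$$
By Lemma 3, $\theta\le1-\frac12h^{-1/6}$. Both remaining eigenvalues are therefore at most $-(1-\theta)M'\le-h$. Also $|\mu^*|\le\sqrt{M(M'+c)}\le M$. ∎

**Lemma 6.** *Let $a_0,\dots,a_n$ be admissible, and let $(a_{n+1},\mu)$ minimize $F(\cdot,a_n,\cdot)$. Then $a_0,\dots,a_{n+1}$ is admissible, and*
$$0\le\operatorname{tr}e^{Y(a_{n+1},a_n,\mu)}-e^{c_n}\le Ce^{-h_n}.$$

**Proof.** Put $\varphi_j(t)=g(t)+\sum_\nu\exp(t-\ell_{j\nu}(a_n))$. Up to a constant, $F(a,a_n,\mu)$ is the sum of the nonnegative quantities
$$\varphi_j(a_j)-\min\varphi_j,\qquad W(a_n,a),\qquad\operatorname{tr}e^Y-e^{c_n}.\tag{4}$$
Let $\bar a_j$ minimize $\varphi_j$. By Lemma 4, the vector $\bar a$ continues the sequence admissibly. Hence $W(a_n,\bar a)\le Ce^{-2h_n}$ by Lemma 3, and Lemma 5 supplies a value of $\mu$ for which the sum of (4) at $\bar a$ is at most $Ce^{-h_n}$. At the true minimum each of the quantities (4) therefore obeys the same bound. Lemma 4 now gives $\|a_{n+1}-T(a_n)\|_\infty\le2h_n^{1/8}$. ∎

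Let $E$ be the matrix whose only nonzero entry is a 1 in the upper left corner.

**Theorem 1.** *There exist a dimension $d$, a diagonal projector $\Pi$ with $\Pi E=E$, and two subspaces $A_1,A_2$, given by integer equations and satisfying (I), with the following property. From any program computing a nonincreasing sequence of rationals $s_j\in[0,1/2]$ one can compute an integer matrix $H$ such that, for $x_0=e^H$,*
$$z^*=\Pi,\qquad\lim x_n=\Pi+sE,\qquad\text{where } s=\lim s_j .$$
*This holds for every control that uses both indices infinitely often, in particular for the cyclic and the remotest-set controls.*

**Proof.** Let $V_1$ be spanned by the matrices $\partial Z/\partial a_j$ and $\partial Z/\partial\mu$, and $V_2$ by $\partial Z/\partial a_j'$ and $\partial Z/\partial\mu$. Suppose that an increment of $(a,\mu)$ produces a negative semidefinite element of $V_1$. The blocks $G(a_j)$ force the increment of $a_j$ to be nonnegative, and the blocks $a_j-\ell_{j\nu}(a')$ force it to be nonpositive. Then the increment of $\mu$ vanishes too. The same applies to $V_2$, so (I) holds.

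Let $\Pi$ be the projector onto the first coordinates of $Y$ and of all the blocks $G$. Then $\Pi Z\Pi=0$ identically. Give every component of $a$ and $a'$ the increment 1, and leave $\mu$ fixed. Since $f_i^\pm(0)\ge1$, this produces a diagonal negative semidefinite matrix $U_0\in V$ whose kernel is the range of $\Pi$. Consequently
$$R=\{x\in S\mid x=\Pi x\Pi\}.$$
Take $H=Z(a_0,a_0,0)$. On $R$ we have $D(x,e^H)=\operatorname{tr}(x\ln x-x)+\text{const}$, so $z^*=\Pi$.

A repeated projection onto the same set changes nothing, and the two sides start symmetrically. It is therefore enough to treat the cyclic control. (The remotest-set control alternates, since no $x_n$ lies in $R$.) By Lemma 1, the process minimizes $F$ alternately over $(a,\mu)$ and over $(a',\mu)$. By Lemma 6, the successive new vectors form an admissible sequence $a_0,a_1,\dots$, whatever $N$ may be.

Every limit point of $\{x_n\}$ is block diagonal and lies in $R$. The blocks $e^{G(t)}$ tend to $\operatorname{diag}(1,0)$, since their arguments tend to $+\infty$. The trace of $e^Y$ tends to $\exp(\lim\gamma_n^2)$. Hence
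$$x_n\to\Pi+\bigl(\exp(\lim\gamma_n^2)-1\bigr)E.\tag{5}$$

It remains to choose $N$. The unique minimum point of a computable strictly convex function can be computed: one searches for a small rational ball on whose boundary the function is larger than at the centre. So $a_n$ is computable from $N$ and $n$. By Lemma 3, $\kappa^{(N)}=\lim\kappa_n$ is computable to any accuracy from $N$, *for every* $N$. Put
$$\rho_j=\sqrt{\ln(1+s_j)}\big/\kappa^{(N)}<0.65.$$
From $N$, $j$ and the given program one can compute an integer $w(N,j)$ with
$$\rho_j+\eta_j\le\eta_jw(N,j)\le\rho_j+3\eta_j.$$
By Kleene's recursion theorem with parameters $^{(15)}$, one can compute from the given program an index $N$ such that $\Psi_N=w(N,\cdot)$. For this $N$, assertion 3 of Lemma 3 applies with $\rho=\lim\rho_j$. It gives $\lim\gamma_n^2=\ln(1+s)$, and (5) completes the proof. ∎

In the optimization examples of $^{(1)}$ the equations are treated one at a time. The same result holds for that form of the method.

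**Theorem 2.** *Theorem 1 remains true, with other $d$ and $\Pi$, if $A_1,A_2$ are replaced by a fixed finite list of integer hyperplanes satisfying (I) and the control is cyclic.*

**Proof.** Give each side two more variables $\lambda^+,\lambda^-$, and put $\Delta=\lambda^+-\lambda^-$. A large $\Delta$ will uncouple a side while its components are changed one by one. Modify $Z$ as follows, and likewise with the sides exchanged:

- replace $M$ by $M+\Delta$ in $Y$;
- replace $\ell_{j\nu}(a)$ by $\ell_{j\nu}(a)+\Delta$ in the $1\times1$ blocks;
- add the blocks $G(\lambda^+)$, $G(\lambda^-)$, $-\Delta$ and $\lambda^+-\Lambda^{10}\lambda'^-$.

To each variable $t$ assign the hyperplane $\operatorname{tr}(x\,\partial Z/\partial t)=0$. Projection onto it minimizes $F=\operatorname{tr}e^Z$ over $t$. Each $\partial Z/\partial t$ is indefinite, so (I) holds. The descriptions of $\Pi$, $R$ and $z^*$ are as before, with the increments $\lambda^+=2$, $\lambda^-=1$ used in $U_0$.

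A half-cycle treats $\lambda^+$, then the components of $a$, then $\mu$, then $\lambda^-$. The next half-cycle does the same for the other side, so the hyperplane of $\mu$ is listed twice. Both sides start from $a_0$ and $\lambda^\pm=h_0^{10}$, and $\mu$ starts from 0.

Let $\tilde a$ denote $a$ with $M$ replaced by $M+\Delta$, and let the index $n$ mark the values produced in the $n$-th half-cycle. We prove by induction that $\tilde a_0,\dots,\tilde a_n$ is admissible and that
$$|\Delta_n|\le2h_n^{1/8},\qquad|\mu_n|\le2h_n^2,\qquad\lambda_n^-=\Lambda^{10}\lambda^-_{n-1}+O(h_{n-1}^{1/8})\quad(n\ge1).$$
The last relation, holding at all earlier steps, implies $h_n^{10}/2\le\lambda_n^-\le2h_n^{10}$.

In the next half-cycle the primed side holds the values with index $n$. Write $h=h_n$, and let $c$ be the number $c_n$ formed from $\tilde a_n$. The terms
$$e^{-\Delta},\qquad e^{-\Delta}W(a',a),\qquad\operatorname{tr}e^Y-e^c\tag{6}$$
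are nonnegative and nonincreasing in $\Delta$.

Their sum is at most $h^{-5}$ whenever $\Delta\ge h^{10}$, $0\le a_j\le Ch^2$ and $|\mu|\le2h^2$. This is clear for the first two terms. For the third, let $Y'$ be the principal submatrix of $Y$ in coordinates 1 and 3. Up to the order of the coordinates,
$$Y\preceq\Bigl(Y'+\frac{2(b^2+\mu^2)}{\Delta}I\Bigr)\oplus\Bigl(-\frac\Delta2\Bigr),$$
and $(b^2+\mu^2)/\Delta=O(h^{-6})$, while $\operatorname{tr}e^{Y'}\le e^c+e^{-h}$.

*The variable $\lambda^+$.* The terms depending on it are (6) and a function $\varphi$ of Lemma 4 with $t_*=\Lambda^{10}\lambda'^-$. Since (6) is nonincreasing, the new value is at least the minimum point of $\varphi$. At that point $\Delta\ge h^{10}$, so comparison gives $\varphi(\lambda^+)\le\min\varphi+h^{-5}$. Hence $t_*-h^{1/8}\le\lambda^+\le t_*+3$, and from now on $\Delta\ge h^{10}$.

*The components of $a$.* For each $j$ the terms depending on $a_j$ are contained in (6) and a function $\varphi$ with $t_*=T_j(a')+\Delta'\le Ch^2$. Comparison with the minimum point of $\varphi$ gives $\varphi(a_j)\le\min\varphi+h^{-5}$, whence $|a_j-t_*|\le2h^{1/8}$. When all components have been treated, $\tilde a$ is therefore an admissible continuation for every value of $\Delta$ with $|\Delta|\le2h^{1/8}$.

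*The variable $\mu$.* Apply Lemma 5 with $\Delta=0$, and recall that increasing $\Delta$ lowers $\operatorname{tr}e^Y$. At the new $\mu$ we get $\operatorname{tr}e^Y\le e^c+2e^{-h}$, so $Y\preceq(c+2e^{-h})I$. Restrict this inequality to the span of $(1,0,w)$ and $(0,1,0)$, with $w$ as in Lemma 5. We obtain
$$\frac{w^2(\mu-\mu^*)^2}{1+w^2}\le2e^{-h}(M+\Delta+c+1).$$
By Lemma 3, $h^{-2}\le w\le1$, and $\Delta\le h^{11}$. Hence $|\mu-\mu^*|\le e^{-h/4}$. Note that $\mu^*$ does not depend on $\Delta$.

*The variable $\lambda^-$.* Take $\varphi(t)=g(t)+e^{t-\lambda^+}$. The other terms depending on $\lambda^-$ are the last two in (6) and $\exp(\lambda'^+-\Lambda^{10}\lambda^-)$. At the minimum point of $\varphi$ we have $|\Delta|\le2h^{1/8}$, so $\tilde a$ is an admissible continuation. By Lemmas 3 and 5 and the bound on $|\mu-\mu^*|$, the sum of these three nonnegative terms there is at most $e^{-h/5}$. At the true minimum, therefore,
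$$\varphi(\lambda^-)\le\min\varphi+e^{-h/5},\qquad\operatorname{tr}e^Y\le e^c+e^{-h/5}.$$
Lemma 4 gives $|\Delta|\le2h^{1/8}$, which completes the induction.

Thus (5) holds at the ends of the half-cycles, with $\gamma_n$ formed from $\tilde a_n$. It holds for the whole sequence because $x_{n+1}-x_n\to0$. The index $N$ is chosen as before. ∎

**Remark.** A real number is *computable* if an algorithm approximates it to any prescribed accuracy. It is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. For each of the two fixed systems above, the following statements hold.

(a) *It is undecidable, given $H$, whether $x_n\to z^*$.* Given a Turing machine, put $s_j=0$ if it stops within $j$ steps, and $s_j=1/2$ otherwise. The limit is $z^*$ if the machine stops, and $z^*+E/2$ if it does not.

(b) *For some integer matrix $H$ the limit is not computable, and hence the sequence has no computable rate of convergence.* Following Specker $^{(16)}$, take $s=1/2-\sum_{k\in K}4^{-k-1}$, where $K$ is recursively enumerable but not recursive.

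(c) *Every nonnegative upper semicomputable number is the limiting error for some integer matrix $H$.* In Theorems 1 and 2 we have $\sigma=s$, and replacing $H$ by $H+kI$ multiplies $\sigma$ by $e^k$.

No other numbers occur under cyclic control for any rational $V_i$ and $H$ satisfying (I). Indeed, $\operatorname{tr}x_n$ is a computable nonincreasing sequence. Moreover $\operatorname{tr}z^*=\operatorname{tr}x_0-\min_RD(\cdot,x_0)$ is computable, because the minimum may be taken over a compact set given by rational polynomial inequalities, and Tarski's procedure decides which rational boxes meet this set.

We now give conditions under which the method does solve the problem. Let $R\ne\{0\}$, and let $\Pi$ be the projector onto the sum of the ranges of the elements of $R$.

(A). There is a positive semidefinite $U\in V$ whose kernel is the range of $\Pi$.

(B). For each $i$, if $u\in V_i$ and $z\in R$ are nonzero, then $uz\ne0$.

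Condition (A) says that the system has singularity degree at most one in the sense of $^{(17)}$. It holds in Theorems 1 and 2, so it is not sufficient by itself. Condition (B) implies (I).

**Theorem 3.** *If (A) and (B) hold, then $x_n\to z^*$ for every positive definite $x_0$, under both the cyclic and the remotest-set controls.*

**Proof.** Constants may now depend on all the data. Put $W_n=\ln x_n-H\in V$ and $L_n=1+\|\ln x_n\|$. We first show that
$$\operatorname{tr}x_nW_n\le C\sqrt{L_n}\;r_n.\tag{7}$$
The traces of the $x_n$ are bounded, so $N_n=C_1I-\ln x_n\succeq0$ for some $C_1$. Choose $z\in R$ with the same range as $\Pi$. The number $\operatorname{tr}zN_n$ does not depend on $n$, so $\Pi N_n\Pi$ is bounded. Hence $\|N_n\Pi\|\le C\sqrt{L_n}$, and therefore $\|W_n\Pi\|\le C\sqrt{L_n}$.

Write $W_n=W_n'+W_n''$, where $W_n'$ lies in $\{u\in V\mid u\Pi=0\}$ and $W_n''$ lies in a fixed complement of this subspace in $V$. Then $\|W_n''\|\le C\sqrt{L_n}$. Since $W_n\preceq CI$ and $W_n'\Pi=0$, condition (A) gives
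$$W_n'\preceq C\sqrt{L_n}\,(I-\Pi)\preceq C\sqrt{L_n}\,U.$$
Both $U$ and $W_n''$ belong to $V$, and (7) follows.

Next we show that $L_n=O(n)$. Put $u=\ln x_{n+1}-\ln x_n\in V_{i_n}$, and for $0\le t\le1$ put
$$y_t=\exp(\ln x_{n+1}-tu),\qquad f(t)=\operatorname{tr}y_t.$$
Then $f'(0)=0$ and $D(x_{n+1},y_t)=f(t)-f(0)\le\delta_n$. By (1), $y_t-x_{n+1}\to0$ uniformly in $t$.

The limit points of $\{x_n\}$ lie in $R$ and have trace at least $\operatorname{tr}z^*$. This trace is positive, because $D(tz,x_0)$ has derivative $-\infty$ at $t=0$. By (B) and compactness there is $c>0$ such that $\operatorname{tr}u^2y_t\ge c\|u\|^2$ for all large $n$.

In an eigenbasis of $\ln y_t$, with eigenvalues $\theta_j$,
$$f''(t)=\sum_{j,k}|u_{jk}|^2\,\frac{e^{\theta_j}-e^{\theta_k}}{\theta_j-\theta_k}\ \ge\ \sum_{j,k}\frac{|u_{jk}|^2e^{\theta_j}}{1+|\theta_j-\theta_k|}\ \ge\ \frac{c\|u\|^2}{2(L_n+\|u\|)},$$
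where the quotient is read as $e^{\theta_j}$ for equal eigenvalues. Since $\delta_n=\int_0^1(1-t)f''(t)\,dt$, we obtain $\|u\|\le C\sqrt{\delta_nL_n}$. Thus $\sqrt{L_{n+1}}\le\sqrt{L_n}+C\sqrt{\delta_n}$, and $L_n=O(n)$ by Cauchy's inequality.

We finish by a subsequence argument of the kind used in $^{(18,19)}$. As $\sum r_n^2<\infty$, there is a subsequence along which $nr_n^2\to0$ and $x_n$ tends to some $z\in R$. Along it, (7) gives
$$D(x_n,x_0)=\operatorname{tr}x_nW_n-\operatorname{tr}x_n+\operatorname{tr}x_0\le\operatorname{tr}x_0-\operatorname{tr}x_n+o(1).$$
Therefore
$$\operatorname{tr}x_0-\operatorname{tr}z^*=D(z^*,x_0)\le D(z,x_0)\le\operatorname{tr}x_0-\lim\operatorname{tr}x_n,$$
which means that $\sigma=0$. ∎

We do not know whether (B) alone is sufficient. We turn to two examples with prescribed marginals.

**1.** Let a finite-dimensional quantum system consist of several parts. Prescribe positive definite reduced density matrices $\varrho_i$ on groups of parts, which may overlap, and assume that they are consistent. Then $V_i$ consists of the matrices $B\otimes I$ with $B$ acting on the $i$-th group and $\operatorname{tr}B\varrho_i=0$. For $z\in R$,
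$$\operatorname{tr}(B\otimes I)^2z=\operatorname{tr}z\cdot\operatorname{tr}B^2\varrho_i,$$
so (B) holds. Condition (A) says that the ranges of the solutions together span the ground space of a Hamiltonian which is a sum of terms acting on the given groups.

Under this condition, exact fitting of the marginals in turn, from any positive definite state, converges to the solution of least relative entropy. From the maximally mixed state it converges to the solution of greatest entropy. No positive definite solution is needed.

**2.** The last example of $^{(1)}$ is Sheleikhovsky's method: row and column sums are fitted in turn, and some cells of the table may be forbidden. Its quantum form fits in turn the two marginals of a bipartite state, and forbidden cells correspond to a singular reference state. The distance $D(x,y)$ is then computed on the range of $y$, and is infinite unless $x$ is supported there. For a positive definite reference state, convergence to the optimum is proved in $^{(20)}$.

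*With a singular reference state, statements (a) and (b) hold for this method in a fixed dimension, with both prescribed marginals maximally mixed.* To prove this we embed the system of Theorem 1, hiding the unwanted information as in the quantum one-time pad $^{(21)}$.

Let $B_1,\dots,B_k$ consist of a rational basis of $V_1$ and its negatives, scaled to have norm at most 1. Define $B_1',\dots,B_k'$ from $V_2$ in the same way. The matrices
$$Q_{\alpha\omega}=(2I+B_\alpha+B'_\omega)/(2k^2)$$
are positive semidefinite and have sum $I$. The sums $Q_\alpha=\sum_\omega Q_{\alpha\omega}$ span $V_1+\mathbb RI$. A density matrix $x$ lies in $A_1$ exactly when $\operatorname{tr}xQ_\alpha=1/k$ for all $\alpha$. The same holds for $Q'_\omega=\sum_\alpha Q_{\alpha\omega}$ and $A_2$.

Let $\mathcal L=\mathbb R^{k^2d}$. Let $J_{\alpha\omega}\psi\in\mathcal L$ have $Q_{\alpha\omega}^{1/2}\psi$ in the $(\alpha,\omega)$-th group of $d$ coordinates and zeros elsewhere. Let $\mathcal G$ be the group of signed permutation matrices of $\mathcal L$. The average of $\pi B\pi^T$ over $\pi\in\mathcal G$ is $(\operatorname{tr}B)I/\dim\mathcal L$ for every $B$. Take $\mathbb R^k\otimes\mathbb R^{\mathcal G}$ and $\mathbb R^k\otimes\mathcal L$ as the two parts, and put
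$$J_\pi\psi=\sum_{\alpha,\omega}(e_\alpha\otimes e_\pi)\otimes(e_\omega\otimes\pi J_{\alpha\omega}\psi),\qquad\iota(x)=\frac1{|\mathcal G|}\sum_\pi J_\pi xJ_\pi^T.$$
The $J_\pi$ are isometries with orthogonal ranges. Let $\mathcal K$ be the sum of these ranges. The two marginals of $\iota(x)$ are
$$\sum_\alpha(\operatorname{tr}xQ_\alpha)\,e_\alpha e_\alpha^T\otimes\frac I{|\mathcal G|},\qquad\sum_\omega(\operatorname{tr}xQ'_\omega)\,e_\omega e_\omega^T\otimes\frac I{\dim\mathcal L}.$$
So the $i$-th marginal is maximally mixed exactly when the density matrix $x$ lies in $A_i$. Furthermore, the compression to $\mathcal K$ of the observable $e_\alpha e_\alpha^T\otimes I$ of the first part is $\sum_\pi J_\pi Q_\alpha J_\pi^T$, and similarly for the second part.

Put $\hat x_n=x_n/\operatorname{tr}x_n$. Since $\ln\hat x_{n+1}-\ln\hat x_n\in V_{i_n}+\mathbb RI$, the difference $\ln\iota(\hat x_{n+1})-\ln\iota(\hat x_n)$ on $\mathcal K$ is the compression of an observable of the part being fitted. As in (2), $\iota(\hat x_{n+1})$ is then the $D$-projection of $\iota(\hat x_n)$ onto the states with the prescribed marginal. The fitting process started at $\iota(\hat x_0)$ thus converges to
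$$\iota\Bigl(\frac{\Pi+sE}{\operatorname{tr}\Pi+s}\Bigr).$$

Finally, $\sum_\pi J_\pi U_0J_\pi^T$ is the compression of a sum of observables of the two parts. Its mean is the same in all feasible states supported on $\mathcal K$, and it is zero in the feasible state $\iota(\Pi/\operatorname{tr}\Pi)$. All these states are therefore supported on the range of $\iota(\Pi)$. The compression of $\ln\iota(\hat x_0)$ to that range is a scalar, so the optimal state is $\iota(\Pi/\operatorname{tr}\Pi)$. The limit equals it exactly when $s=0$, and the limit is computable exactly when $s$ is. This proves the assertion.
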